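# Adaptive Eligibility Traces Attain the Cramér–Rao Bound at the Cover Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far adaptivity can accelerate temporal difference (TD) learning with one-hot features. Existing guarantees reach the Cramér–Rao variance only after each state has been sampled a number of times polynomial in the horizon $H=1/(1-\gamma)$. We remove this requirement by using an accumulator of squared TD errors to set the eligibility traces. The resulting algorithm, AdaTrace, reads $n$ transitions of a $d$-state chain once, with $O(n)$ operations and $O(d\log n)$ memory. Let $t_{\rm hit}$ be the maximal expected hitting time. Once $n\ge\tilde O(\epsilon^{-4}(t_{\rm hit}+H))$, the worst-state mean squared error is within a factor $1+O(\epsilon)$ of the worst-state Cramér–Rao bound of the given instance, up to an explicit third-order term. We prove a corresponding finite-sample lower bound, and show that order $t_{\rm hit}$ transitions are necessary on every chain. TD(0) and its adaptive-stepsize variants can need quadratically more transitions.

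**Index Terms:** Temporal Difference, Adaptive Eligibility Traces, State Aggregation, Instance Optimality, Finite-Time Convergence

## 1 Introduction

Policy evaluation is the task of estimating expected discounted rewards from the trajectory of a fixed policy. TD learning [2] does this with cheap incremental updates. Its sample efficiency has two components: the variance of the estimate in the long run, and the burn-in before that variance describes the error. One-step updates pool information across visits and can reach the smallest possible variance, but they propagate rewards slowly. Long returns propagate rewards at once, but give up the pooling.

Sun, Shen, Chen and Li [1] proposed to accelerate TD by dividing its stepsize by the root of the accumulated squared semi-gradients. They named sparse features, and state aggregation in particular, as the setting where this should help. Their faster rate assumes that the accumulator grows sublinearly, which fails when the iterates converge and the limiting TD errors are noisy. For TD($\lambda$), their analysis leaves a trade-off between speed and accuracy.

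We show that for one-hot features the accumulator does give a large acceleration if it controls the *traces*. A streaming method can then have the optimal variance almost as soon as the trajectory has seen every state.

### 1.1 Related works

**Temporal difference learning.** Asymptotic convergence with linear features is proved in [3], and finite-time bounds under Markovian sampling in [4], [5]. Recent work removes projections and tuning [6], [7], or obtains nearly minimax tabular rates [8].

**Instance-optimal evaluation.** Khamaru et al. [9] identify the local minimax risk in the uniform norm under a generative model, and attain it up to logarithms by variance reduction. Markovian data are treated in [10], [11]. These guarantees have sample-size requirements or remainders in which the cost of covering the states is multiplied by powers of the horizon.

The asymptotic variance of batch TD is studied in [12]. The closest finite-sample result is due to Mou and Qian [13], for batch TD on episodes of effective length $h$. If each relevant state has at least $N$ expected visits, they obtain the efficient variance for $N\gtrsim h^3$, with remainder $h^7/N^2$, up to logarithms. They also handle states that are never covered, which we do not.

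**Adaptive stepsizes and traces.** AdaGrad [14] and Adam [15] motivated the TD algorithms in [1], [16]. State-dependent bootstrapping is developed in [18]–[20], and White and White [18] choose $\lambda$ from variance estimates. Kearns and Singh [17] analyze TD in phases and recommend a decreasing lookahead. Bertsekas [21] relates multistep TD to proximal resolvents. Our algorithm draws on all of these ideas. Its last stage is a residual correction, as in sequential Monte Carlo [22] and variance-reduced TD [9].

### 1.2 Comparison with existing analysis

Arguments based on the Bellman contraction pay a factor $H$ when they propagate an error. We never use that contraction to control a statistical term. Instead, we compare noise profiles up to a term $(I-\gamma P)h$ with $h$ bounded. Such a term telescopes along trajectories, so its cost does not grow with the horizon.

This comparison is weak enough to hold between true and empirical squared TD errors, even when individual variances cannot be estimated to relative accuracy. It is also strong enough to control the Cramér–Rao functional.

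### 1.3 Our contributions

**c1)** We develop AdaTrace. Its only inputs are the discount factor, the budget $n$ and a tolerance $\epsilon$.

**c2)** We prove that it attains the Cramér–Rao bound after $\tilde O(t_{\rm hit}+H)$ transitions (Theorem 1). To our knowledge, no such guarantee was known for any estimator, including model-based ones.

**c3)** We prove finite-sample lower bounds for the variance and the hitting-time requirement (Theorem 2), and a quadratic separation from AdaTD(0) (Proposition 1).

## 2 Preliminaries

**Notation:** Functions on the state space are identified with vectors. Their products, squares and inequalities are pointwise. In a matrix expression, a function stands for the corresponding diagonal matrix. We write $\mathbb E_u$ for expectation when the chain starts at $u$. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors.

### 2.1 Markov Decision Process

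A fixed policy generates states $s_t\in\mathcal S$ and rewards $r_t$, where $|\mathcal S|=d\ge2$. The initial state $s_0$ is arbitrary.

**Assumption 1.** Given the past, the law of $(r_t,s_{t+1})$ is a fixed function of $s_t$, and $|r_t|\le1$.

**Assumption 2.** The transition matrix $P$ is irreducible. Its stationary distribution is $\pi$.

We use the standard fact that the transitions observed at the first, second, and later visits to each state are independent, across both visits and states.

For $\gamma\in(0,1)$, put
$$H=\frac1{1-\gamma},\qquad A=I-\gamma P,\qquad G=A^{-1}.$$
The value function is $V=G\bar r$, where $\bar r(u)=\mathbb E_ur_0$. The TD error of a table $\theta$ is
$$\delta_t(\theta)=r_t+\gamma\theta(s_{t+1})-\theta(s_t).$$
Let $\sigma^2(u)=\mathbb E_u\delta_0(V)^2$, and let $b\le 2H$ be the essential supremum of $|\delta_t(V)|$ over all transitions.

### 2.2 The benchmark

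Define
$$\mathcal V(s)=\sum_u\frac{G(s,u)^2\sigma^2(u)}{\pi(u)},\qquad \mathcal V_{\max}=\max_s\mathcal V(s).$$
Then $\mathcal V(s)/n$ is the asymptotic Cramér–Rao bound for $V(s)$; see [9], [10], [13] for this benchmark in several sampling models. We use three time scales:
$$t_{\rm hit}=\max_{x,u}\mathbb E_x\min\{t\ge1:s_t=u\},\qquad t_*=t_{\rm hit}+H,\qquad t_G=\max_u\frac{G(u,u)}{\pi(u)}.$$
We have $t_{\rm hit}\ge1/\min_u\pi(u)\ge d$. The time needed to visit every state agrees with $t_{\rm hit}$ up to a factor $O(\log d)$ [24].

## 3 Adaptive Trace Temporal Difference Learning

### 3.1 TD with one-hot features

With one-hot features the semi-gradient is $\delta_t(\theta)\mathbf 1_{s_t}$. A coordinate-wise accumulator therefore records the squared TD errors at each state. This setting covers tabular evaluation. It also covers exact state aggregation, where the law of the reward and next cluster depends only on the current cluster. In that case $\mathcal S$ is the set of clusters.

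### 3.2 Algorithm development

Set
$$\ell=\lceil\log_2n\rceil,\quad \alpha=\frac{\epsilon}{32},\quad m=\frac{\alpha n}{10^6\ell^3},\quad L=80\ell+1,\quad K=100\ell+1.$$
No attempt is made to optimize constants or logarithms.

**Sweeps.** The trajectory is cut into consecutive sweeps, each starting at the state $s_0$. A sweep has positive integer quotas $M=(M_u)$. A time $k$ is *counted* if it is one of the first $M_{s_k}$ visits to $s_k$ in the sweep. The sweep ends at the first visit to $s_0$ that is at least $20H\ell$ steps after the last counted time. Call this time $T$, and write
$$\operatorname{Avg}_M[X_k](u)=\frac1{M_u}\sum_{k\text{ counted},\ s_k=u}X_k .$$

**Adaptive traces.** Given a positive table $v$ and a scale $\tau>0$, let
$$\lambda(u)=\frac{\tau}{\tau+v(u)},\qquad \Lambda_{k,t}=\gamma^{t-k}\prod_{i=k}^t\lambda(s_i).$$
A TD sweep holds $\theta$ fixed and then replaces it by
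$$\theta^+=\theta+\operatorname{Avg}_M\Big[\sum_{t=k}^{T-1}\Lambda_{k,t}\,\delta_t(\theta)\Big].\tag{1}$$
If $v\approx\sigma^2$, a trace lasts until it has crossed about $\tau$ units of noise. It passes freely through quiet regions. It is cut just before a noisy state, whose own estimate pools that noise over many visits.

A *cascade* starts from $\theta=0$ and performs $L$ TD sweeps with the same $v$ and with scales $\tau_j=2^{40\ell+1-j}$, $j=1,\dots,L$.

> **Algorithm 1: AdaTrace**
>
> 1. Let $\hat\pi$ be the empirical distribution of the first $\lceil\alpha n\rceil$ states. Set $M_u=\lceil2m\hat\pi(u)\rceil$ and $M'_u=\lceil(1-8\alpha)n\hat\pi(u)\rceil$. Wait for a visit to $s_0$.
> 2. Set $v=4H^2\mathbf 1$. Repeat $20\ell$ times: run $K$ cascades, with outputs $\theta_1,\dots,\theta_K$, and use one more sweep to set
> $$v\leftarrow\tfrac12v+4\operatorname{Avg}_M\big[(\operatorname{median}_i\delta_k(\theta_i))^2\big].\tag{2}$$
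> 3. Run a cascade, with output $\theta$.
> 4. Use one sweep with quotas $M'$ to compute $\rho=\operatorname{Avg}_{M'}[\delta_k(\theta)]$.
> 5. Run a cascade with each reward $r_t$ replaced by $\rho(s_t)$. Call its output $\theta'$.
> 6. Return $\hat V=\theta+\theta'$, clipped to $[-H,H]$.
>
> If Step 1 misses a state, or the $n$ transitions run out, return $0$.

To compute (1), buffer $d$ transitions at a time. A backward recursion handles the traces started in the buffer, and $O(d)$ operations update all older traces. Medians are needed only in $20\ell$ short sweeps. Under the condition of Theorem 1, the total cost is $O(n)$ arithmetic operations and $O(d\log n)$ stored numbers.

### 3.3 Finite-time analysis of AdaTrace

We first record some elementary bounds.

**Lemma 1.**
(a) If the rewards of a cascade are bounded by $B$, its iterates are bounded by $HB$. In Algorithm 1, $|\rho|\le2H$ and $2^{-20\ell}\le v\le32H^2$.
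(b) We have $G(s,u)\le t_G\pi(u)$ and $t_G\le t_*$. From any initial state, the expected number of visits to $u$ in $n$ steps is at most $\pi(u)(n+t_{\rm hit})$.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, let $n\ge2$ and $\epsilon\in(0,1]$, and suppose that*
$$\Delta:=\frac{C_0\,(t_{\rm hit}+H)\,\ell^{12}}{\epsilon^4\,n}\le1 .$$
*Then, for every initial state and every $s\in\mathcal S$,*
$$\mathbb E\big(\hat V(s)-V(s)\big)^2\le(1+\epsilon)\frac{\mathcal V(s)}n+\Delta\left[\epsilon\,\frac{\mathcal V_{\max}}n+\Big(\frac{b\,t_G}n\Big)^2\right]+n^{-4}.\tag{3}$$

In particular, the worst-state error is at most
$$(1+2\epsilon)\,\mathcal V_{\max}/n+\Delta\,(bt_G/n)^2+n^{-4}.$$
The middle term is of order $n^{-3}$ up to logarithms, and it accounts for rare large TD errors. If $\sigma^2(u)\ge cb^2$ at every state, then $\mathcal V_{\max}\ge cb^2t_G$, so this term is at most $t_G/(cn)$ times $\mathcal V_{\max}/n$.

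For example, suppose that $t_{\rm hit}=\tilde O(d)$ and $H\le d$. Then the theorem applies after polylogarithmically many visits per state. The choice $\epsilon=1/\ell$ removes the last free parameter and gives asymptotic efficiency at every state.

**Sketch of the proofs:** In Lemmas 2–4, 6 and 7 we assume $\Delta\le1$, ignore the budget, and condition on quotas that satisfy $M_u\ge m\pi(u)$. Put
$$N=\frac m{t_G},\qquad \mathcal C(a)=\max_s\sum_u\frac{G(s,u)^2a(u)}{m\pi(u)} .$$
Thus $\mathcal C(\sigma^2)=\mathcal V_{\max}/m$ and
$$G(s,u)/M_u\le1/N.\tag{4}$$
By taking $C_0$ large, we may assume that $d,H\le n$, and that $n$ and $N/\ell$ exceed any given universal constant.

For functions $a,c$ and a number $\beta\ge0$, write
$$a\preceq_\beta c\quad\text{if}\quad a\le c+Ah\ \text{ for some }h\text{ with }0\le h\le\beta .$$
We call $\beta$ the slack. These relations can be scaled by positive numbers. They can also be added and chained, in which case the slacks add. Since $A\mathbf 1=\mathbf 1/H$, we have $\pm Ah\preceq_\beta0$ whenever $0\le h\le\beta$, and $x\mathbf 1\preceq_{Hx}0$ for every number $x\ge0$.

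The roughness of a table $y$ is measured by
$$\Gamma(y)(u)=\mathbb E_u\big(\gamma y(s_1)-y(u)\big)^2 .$$
Expanding the square and using $\gamma^2\le\gamma$ gives a form of the carré du champ identity:
$$\Gamma(y)\le2y\,Ay-A(y^2).\tag{5}$$
The proof has three parts.

**A)** Slack has only a small effect on the Cramér–Rao functional.

**Lemma 2.** If $a\preceq_\beta c$, then $\mathcal C(a)\le\mathcal C(c)+2\beta/N$.

**B)** If $v$ dominates the noise, a cascade is accurate, and its error is much less rough than the noise.

**Lemma 3.** Fix $v$ with $2^{-20\ell}\le v\le32H^2$. Consider a cascade with rewards $r_t$, or with rewards $\rho(s_t)$ for a previously computed random table $|\rho|\le2H$. Let $U$ be the value function of these rewards. Let $a(u)$ be the mean squared TD error of $U$ at $u$ for these rewards, averaged also over $\rho$. Suppose that $a\preceq_\beta\kappa v$ with $\kappa\geq 0$, and put
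$$Z=\kappa\,\mathcal C(v)+\beta/N+n^{-20}.$$
Then the difference $e$ between the output and $U$ satisfies
$$\|\mathbb Ee^2\|_\infty\le50LZ,\qquad \mathbb E\Gamma(e)\preceq_{100LZ}\frac{12L\kappa}N\,v .$$

**C)** By part B, estimation errors contaminate the accumulator only slightly. The recursion (2) therefore learns the noise profile.

**Lemma 4.** With probability at least $1-n^{-9}$, the table $v$ produced by Step 2 satisfies $\sigma^2\preceq_\beta v$ for some $\beta$ with
$$\mathcal C(v)+\frac\beta N+n^{-20}\le Z_*:=C\Big(\frac{\mathcal V_{\max}}m+\frac{\ell b^2}{N^2}+n^{-5}\Big).$$

After Step 3, the error is thus of the right order up to logarithms. Step 4 uses nearly all the data and leaves a residual problem whose noise is smaller by a factor $O(\ell/N)$. The logarithmic losses in solving that problem affect only the remainder in (3).

## 4 Optimality and Extension to Uniform Error

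### 4.1 Lower bounds

**Theorem 2.** *(a) Consider any process satisfying Assumptions 1 and 2. Suppose that $n\ge t_*$ and $\mathcal V_{\max}/n\ge(bt_G/n)^2>0$. There are a state $s$ and a second process, whose one-step densities relative to the first lie in $[\frac{15}{16},\frac{17}{16}]$, such that every estimator has mean squared error at least $c\,\mathcal V_{\max}/n$ at $s$ on one of the two. Here $c>0$ is universal.*

*(b) Let $P$ be any irreducible chain, and let $1\le n\le(t_{\rm hit}-1)/2$. There are an initial state and two reward functions, both with $\mathcal V_{\max}=b=0$, such that every estimator has worst-state mean squared error at least $1/8$ on one of the two.*

When $H=O(t_{\rm hit})$, the burn-in in Theorem 1 is therefore optimal up to logarithms on every chain. We do not claim that the additive $H$ is necessary when $H\gg t_{\rm hit}$.

Adaptive stepsizes alone cannot give this burn-in. Call a streaming method *one-step* if it starts at zero and each iterate is supported on coordinates where an earlier semi-gradient was nonzero. The semi-gradients at time $t$ are the vectors $\delta_t(\theta)\mathbf 1_{s_t}$, with $\theta$ any current or past iterate. This class includes TD(0) and projected AdaTD(0), with arbitrary coordinate-wise stepsizes, momentum and averaging.

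**Proposition 1.** *For every $d\ge2$ there is a process with $t_*=2d$ and $\mathcal V_{\max}=b=0$ on which every one-step method has uniform error greater than $1/3$ for all $n\le d(d-1)$.*

On this process AdaTrace has mean squared error at most $n^{-4}$ once $n\ge\tilde O(d)$. The proof uses the chain argument familiar from [11], [25].

### 4.2 A high-probability bound

**Corollary 1.** *Let $p\in(0,1)$ and let $J\ge8\ln(d/p)$ be odd. Run AdaTrace with $\epsilon=1$ on $J$ consecutive blocks, each of a length $n$ satisfying Theorem 1. With probability at least $1-p$, the coordinate-wise median $\tilde V$ of the outputs satisfies*
$$\|\tilde V-V\|_\infty^2\le12\,\mathcal V_{\max}/n+4(bt_G/n)^2+4n^{-4}.$$

Indeed, given the past, each block violates this bound at a given state with probability at most $1/4$. By the Azuma–Hoeffding inequality, the median violates it with probability at most $\exp(-J/8)$. A union bound over states finishes the proof.

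## 5 Proofs

This section proves the main results. The lemmas are proved in Section 7.

### 5.1 Technical Lemmas

**Lemma 5.** Let $a\in(0,1/2]$ and $k\ge Ct_{\rm hit}\ell/a^2$, with $d\le n$. From any initial state, with probability at least $1-n^{-10}$, every state $u$ appears between $(1-a)k\pi(u)$ and $(1+a)k\pi(u)$ times among the first $k$ states.

For fixed $v$ and $\tau$, define
$$R=(v/\tau+A)^{-1},\qquad Q=R\,\frac v\tau=(I+\tau v^{-1}A)^{-1}.$$
The Neumann series gives $Ra(u)=\mathbb E_u\sum_{t\ge0}\Lambda_{0,t}a(s_t)$. Hence $0\le R\le G$ entrywise. Since $A\mathbf 1\ge0$, the matrix $Q$ is substochastic. Moreover,
$$Rv\le\tau,\qquad RA=I-Q,\qquad AQ=\frac v\tau(I-Q).\tag{6}$$
The matrices $Q$ at different scales commute, because they are resolvents of the same matrix $v^{-1}A$.

**Lemma 6.** Condition on the past at the start of a TD sweep. Let $U$ be the value function of its rewards, and put $e=\theta-U$ and $g=Qe$. Define
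$$\eta_t=\delta_t(U)+\gamma\big(g(s_{t+1})-Pg(s_t)\big),\qquad \varsigma^2(u)=\mathbb E_u\eta_0^2 .$$
Then $\theta^+-U=Qe+\xi+\omega$, where $\|\omega\|_\infty\le2n^{-20}\|e\|_\infty$ and $\mathbb E\xi=0$. For every row vector $w$,
$$\mathbb E\xi^2\le\frac2NR\varsigma^2,\qquad \mathbb E(w\xi)^2\le\sum_u\frac{\tau\,w(u)^2}{M_u\,v(u)}\,R\varsigma^2(u).\tag{7}$$

**Lemma 7.** Let $X_k\in[0,D]$ be a fixed function of $(s_k,r_k,s_{k+1})$. Put $p(u)=\mathbb E_uX_0$ and $\hat p=\operatorname{Avg}_M[X_k]$. With probability at least $1-n^{-10}$,
$$p\preceq_\beta2\hat p\quad\text{and}\quad\hat p\preceq_\beta2p,\qquad\text{where }\beta=400D\ell/N .$$

### 5.2 Proof of Theorem 1

**The budget.** By Lemma 5, $|\hat\pi/\pi-1|\le\alpha$ except with probability $n^{-10}$. In that case
$$m\pi(u)\le M_u\le3m\pi(u),\qquad(1-9\alpha)n\pi(u)\le M'_u\le(1-6\alpha)n\pi(u).$$
We apply Lemma 5 again to each sweep and to each wait for $s_0$.

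- There are at most $2\cdot10^5\ell^3$ sweeps with quotas $M$. Each fills its quotas within $\lceil4m\rceil$ steps and ends within $5m$ steps, since $m\ge Ct_*\ell$. Together they use at most $\alpha n$ transitions.
- Step 4 fills its quotas within $\lceil(1-5\alpha)n\rceil$ steps.
- The end of Step 4 and the wait in Step 1 use at most $\alpha n$ further steps.

Including the first $\lceil\alpha n\rceil$ steps, the total is at most $n$.

The probability that any of these statements, or Lemma 4, fails is at most $n^{-8}$. Such failures contribute at most $4H^2n^{-8}\le4n^{-6}$ to the risk. It remains to bound the risk without the budget and without clipping, conditional on successful Steps 1 and 2.

**The error decomposition.** Let $e=\theta-V$ be the error after Step 3. Lemmas 3 and 4 give
$$\mathbb E\Gamma(e)\preceq_{100LZ_*}\frac{12L}Nv.\tag{8}$$
The conditional mean of $\rho$ is $-Ae$, so we can write $\rho=-Ae+\zeta$. Given $\theta$, the coordinates of $\zeta$ are independent and centered.

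The value function in Step 5 is $U=G\rho=-e+G\zeta$. With $e'=\theta'-U$, we obtain
$$\theta+\theta'-V=G\zeta^0+G\zeta^1+e',\tag{9}$$
where $\zeta^0=\operatorname{Avg}_{M'}[\delta_k(V)]$ and $\zeta^1=\zeta-\zeta^0$. By independence,
$$\mathbb E\,G\zeta^0(s)^2=\sum_u\frac{G(s,u)^2\sigma^2(u)}{M'_u}\le\Big(1+\frac\epsilon2\Big)\frac{\mathcal V(s)}n.\tag{10}$$
Likewise, $M'_u\ge m\pi(u)$, Lemma 2 and (8) give
$$\mathbb E\,G\zeta^1(s)^2\le\mathcal C(\mathbb E\Gamma(e))\le C\ell Z_*/N.\tag{11}$$

**The residual problem.** Put $\bar a=2\sigma^2+2\mathbb E\Gamma(e)$, so that $\mathbb E\zeta(u)^2\le\bar a(u)/M'_u$. Lemma 4 and (8) show that $\bar a\preceq_{CNZ_*}3v$.

Let $y=G\zeta$. Lemma 2 gives $\|\mathbb Ey^2\|_\infty\le\mathcal C(\bar a)\le CZ_*$. Since the coordinates of $\zeta$ are uncorrelated,
$$\mathbb E[y\,Ay](u)=G(u,u)\,\mathbb E\zeta(u)^2\le\bar a(u)/N .$$
By (5), it follows that $\mathbb E\Gamma(y)\preceq_{CZ_*}(6/N)v$.

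In Step 5, the TD error of $U$ is $\gamma(U(s_{t+1})-PU(s_t))$. Its conditional second moment is at most $\Gamma(U)\le2\Gamma(e)+2\Gamma(y)$. Lemma 3 therefore applies with $\kappa=C\ell/N$ and $\beta=C\ell Z_*$. It yields
$$\|\mathbb Ee'^2\|_\infty\le C\ell^2Z_*/N,\tag{12}$$
where the term $n^{-20}$ is absorbed because $Z_*\ge n^{-5}$ and $N\le n$.

**Conclusion.** Apply $(x+y)^2\le(1+\epsilon/4)x^2+(1+4/\epsilon)y^2$ to (9). By (10)–(12), the conditional risk is at most
$$(1+\epsilon)\frac{\mathcal V(s)}n+\frac{C\ell^2Z_*}{\epsilon N}.$$
After substituting $N=m/t_G$ and $m=\epsilon n/(32\cdot10^6\ell^3)$, the second term is at most
$$C\left[\frac{\ell^8t_G}{\epsilon^3n}\cdot\frac{\mathcal V_{\max}}n+\frac{\ell^{12}t_G}{\epsilon^4n}\Big(\frac{bt_G}n\Big)^2+\frac{\ell^5t_G}{\epsilon^2n}\,n^{-5}\right].$$
Since $t_G\le t_*$, this proves (3) when $C_0$ is large enough. ∎

### 5.3 Proof of Theorem 2

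**(a)** Choose $s$ with $\mathcal V(s)=\mathcal V_{\max}$, and put
$$\chi(u)=\frac{G(s,u)}{16\,\pi(u)\sqrt{n\mathcal V_{\max}}}.$$
Define the second process by multiplying the law of $(r_t,s_{t+1})$ at $u$ by $1+\chi(u)\delta_t(V)$. This factor has mean one, and the hypothesis gives $|\chi\delta_t(V)|\le1/16$.

Since $-\ln(1+x)\le-x+x^2$ in this range, the one-step Kullback–Leibler divergence of the first process from the second is at most $\chi^2\sigma^2$. Under the second process, $\delta_t(V)$ has conditional mean $\chi\sigma^2$. Using primes for that process, we get $V'-V=G'(\chi\sigma^2)$.

Let $T$ be an independent time with $\Pr(T>t)=\gamma^t$, and let $Y=\sum_{t<T}(\chi\sigma^2)(s_t)$. Then
$$\mathbb E_sY=y_*:=\tfrac1{16}\sqrt{\mathcal V_{\max}/n}.$$
By Cauchy–Schwarz and the choice of $s$, we have $\mathbb E_xY\le y_*$ for every $x$. The Markov property then gives $\mathbb E_sY^2\le2y_*^2$. By the Paley–Zygmund inequality, $\Pr_s(Y\ge y_*/2)\ge1/8$.

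The divergence between the two laws of the path stopped at $T$ is at most
$$G(\chi^2\sigma^2)(s)\le\|\chi\|_\infty\,y_*\le\frac{t_G}{256n}\le\frac1{256}.$$
By Pinsker's inequality, the event $\{Y\ge y_*/2\}$ has probability at least $1/16$ under the second process. Hence
$$V'(s)-V(s)=\mathbb E'_sY\ge y_*/32.$$

By Lemma 1(b), the divergence between the two laws of the observed trajectory is at most
$$(n+t_{\rm hit})\sum_u\pi(u)\chi(u)^2\sigma^2(u)\le\frac1{128}.$$
Their total variation distance is thus at most $1/16$. Le Cam's two-point bound shows that one of the two risks is at least $\frac18\cdot\frac{15}{16}(y_*/32)^2$.

**(b)** Let $T_u$ be the hitting time of $u$. For some $u$, the number $t'=\max_{x\ne u}\mathbb E_xT_u$ is at least $t_{\rm hit}-1$. Put $p=\max_{x\ne u}\Pr_x(T_u>n)$. The Markov property gives $t'\le n+pt'$, so $p\ge1/2$. Start from a state attaining $p$.

Take $V_\pm=\pm\frac12\mathbf 1_u$ and $r_t=V_\pm(s_t)-\gamma V_\pm(s_{t+1})$. These processes have value functions $V_\pm$, whose TD errors vanish. On $\{T_u>n\}$ they produce identical data, and the two squared errors at $u$ average at least $1/4$. ∎

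### 5.4 Proof of Proposition 1

Take the deterministic cycle $1\to2\to\dots\to d\to1$, with $s_0=1$ and $\gamma=1-1/d$. The reward is one on leaving $d$ and zero otherwise. Then $t_{\rm hit}=H=d$ and $\delta_t(V)=0$.

At a state $u<d$, a TD error can be nonzero only if the iterate is nonzero at $u$ or $u+1$. By induction, all iterates during the first $j$ laps are supported on $\{d-j+1,\dots,d\}$. The estimate at state 1 thus stays zero for $d-1$ laps, while $V(1)\ge\gamma^{d-1}>1/3$. ∎

## 6 Conclusions

When squared TD errors set the eligibility traces, a streaming method attains the instance-optimal variance after about one cover time plus one horizon. This gives the acceleration sought in [1] for tabular features and exact state aggregation. The result is theoretical: its constants and logarithmic factors are large, and no empirical claim is made. Inexact aggregation and overlapping sparse features, such as tile coding, remain open.

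## 7 Proofs of Technical Lemmas

We use Bernstein's inequality in the following form [23, Theorem 2.10]. Suppose that independent variables satisfy $\sum_i\mathbb E|X_i|^q\le\frac12q!\,\nu c^{q-2}$ for all integers $q\ge2$. Then
$$\Pr\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|>\sqrt{2\nu x}+cx\Big)\le2\exp(-x).\tag{13}$$

### 7.1 Proof of Lemma 1

(a) The products $\prod_{i=k}^t\lambda(s_i)$ decrease in $t$ and lie in $[0,1]$. Hence $\theta(s_k)+\sum_t\Lambda_{k,t}\delta_t(\theta)$ is a convex combination of the $j$-step returns, $0\le j\le T-k$. Each of these is bounded by $HB$ if $\theta$ is. For the original rewards, this gives $|\delta_t(\theta)|\le2H$. The bounds on $\rho$ and $v$ follow.

(b) Let $h(x)$ be $\pi(u)$ times the expected time to reach $u$ from $x$, with $h(u)=0$. Then $0\le h\le\pi(u)t_{\rm hit}$. First-step analysis and the mean return time $1/\pi(u)$ give
$$\mathbf 1_u=\pi(u)\mathbf 1-(I-P)h .$$
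Applying $\sum_{t<n}P^t$ proves the bound on visits. Applying $G$, and using $G(I-P)=I-(1-\gamma)GP$, gives $G(u,u)\le\pi(u)(H+t_{\rm hit})$. Finally, $G(s,u)\le G(u,u)$ by the strong Markov property. ∎

### 7.2 Proof of Lemma 2

Fix $s$ and put $f=G(s,\cdot)/\pi$, so that $0\le f\le t_G$. Let $P^*$ be the time reversal of $P$. The identity $GA=I$ reads
$$f-\gamma P^*f=\mathbf 1_s/\pi(s).$$
Jensen's inequality gives $\gamma P^*(f^2)\ge(\gamma P^*f)^2$. Therefore
$$f^2-\gamma P^*(f^2)\le(f-\gamma P^*f)(f+\gamma P^*f)\le2f\,\mathbf 1_s/\pi(s).$$
For $0\le h\le\beta$, it follows that
$$\sum_u\pi f^2\,Ah=\sum_u\pi\big(f^2-\gamma P^*(f^2)\big)h\le2t_G\beta .$$
Multiply $a\le c+Ah$ by $\pi f^2/m$, sum over states, and maximize over $s$. ∎

### 7.3 Proof of Lemma 3

Index all quantities by the sweep number, so that $\tau_{i+1}=\tau_i/2$. Lemma 6 gives
$$e_j=Q_je_{j-1}+\xi_j+\omega_j,$$
and Lemma 1 gives $\|e_j\|_\infty\le4H^2$.

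**Negligible terms.** The truncation errors satisfy $\|\omega_j\|_\infty\le8H^2n^{-20}$. At the first scale,
$$\|Q_1e_0\|_\infty\le\frac{H\|v\|_\infty}{\tau_1}\,4H^2\le128H^5n^{-40}.$$
At the last scale $\lambda\le n^{-20}$. Hence (1) and (6) give
$$\|e_L-Q_Le_{L-1}\|_\infty\le\|e_L-e_{L-1}\|_\infty+\|R_LAe_{L-1}\|_\infty\le12H^3n^{-20}.$$
Consequently $g_j=Q_je_{j-1}$ has the representation
$$g_j=\sum_{i<j}y_{ij}+o_j,\qquad y_{ij}=Q_j\cdots Q_{i+1}\xi_i,\qquad\|o_j\|_\infty\le n^{-12}.\tag{14}$$
The final error $e_L$ has a representation of the same form with $j=L$.

**Induction hypothesis.** Put $a_j=\mathbb E\varsigma_j^2$, and note that
$$a_j\le2a+2\mathbb E\Gamma(g_j).\tag{15}$$
Define
$$\beta'=4\beta+192L\kappa\,\mathcal C(v)+4n^{-20},\qquad Y=12\kappa\,\mathcal C(v)+2\beta'/N .$$
Since $N\ge32L$, we have $Y\le24Z$. We prove by induction that $a_j\preceq_{\beta'}3\kappa v$.

Assume this for all $i<j$, and fix such an $i$. There is a function $0\le h\le\beta'$ with $a_i\le3\kappa v+Ah$. By (6),
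$$R_ia_i\le3\kappa\tau_i+(I-Q_i)h\le3\kappa\tau_i+\beta'.\tag{16}$$

**Size of $y_{ij}$.** Apply the second bound in (7) with
$$w(u)=Q_{i+1}(s,u)=2R_{i+1}(s,u)\,v(u)/\tau_i .$$
Using $R_{i+1}\le G$, $\sum_uw(u)\le1$, (4) and (16), we get
$$\mathbb E\,Q_{i+1}\xi_i(s)^2\le2\sum_uw(u)\frac{G(s,u)}{M_u}(3\kappa\tau_i+\beta')\le Y .$$
The remaining factors in $y_{ij}$ are substochastic, so Jensen's inequality gives
$$\|\mathbb Ey_{ij}^2\|_\infty\le Y.\tag{17}$$

**Roughness of $y_{ij}$.** Let $\tilde Q=Q_j\cdots Q_{i+2}$, with $\tilde Q=I$ if $j=i+1$. Put $x=\tilde Q\xi_i$ and $y=y_{ij}$. By commutativity, $y=Q_{i+1}x$. Then (6) and $2y(x-y)\le x^2/2$ give
$$2y\,Ay=\frac v{\tau_{i+1}}\,2y(x-y)\le\frac v{\tau_i}x^2 .$$
Jensen's inequality, the first bound in (7), and (16) now show that
$$\frac v{\tau_i}\mathbb Ex^2\le\frac2N\cdot\frac v{\tau_i}\Big(3\kappa\tau_i+(I-Q_i)\tilde Qh\Big)=\frac{6\kappa}Nv+\frac2NA\big(Q_i\tilde Qh\big).$$
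Here $0\le Q_i\tilde Qh\le\beta'$ and $2\beta'/N\le Y$. Combining this with (5) and (17),
$$\mathbb E\Gamma(y_{ij})\preceq_{2Y}\frac{6\kappa}Nv.\tag{18}$$

**Closing the induction.** The $\xi_i$ are martingale differences and the $Q_i$ are fixed. Thus the cross terms between different $y_{ij}$ vanish in the expectation of any quadratic form. From (14), (17) and (18),
$$\|\mathbb Eg_j^2\|_\infty\le2LY+2n^{-24},\qquad\mathbb E\Gamma(g_j)\preceq_{4LY+n^{-20}}\frac{12L\kappa}Nv.\tag{19}$$
For the second bound we used $2\Gamma(o_j)\le8n^{-24}\mathbf 1\preceq_{n^{-20}}0$.

By (15), $a_j$ is dominated by $(2+24L/N)\kappa v\le3\kappa v$, with slack
$$2\beta+8LY+2n^{-20}=\frac{\beta'}2+\frac{16L}N\beta'\le\beta'.$$
This completes the induction, including the case $j=1$, where the sum in (14) is empty. The bounds (19) also hold for $e_L$. Since $Y\le24Z$, the lemma follows. ∎

### 7.4 Proof of Lemma 4

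Initially $\sigma^2\le4H^2=v$, so we can take $\beta=0$. Suppose that a round starts with $\sigma^2\preceq_\beta v$. Condition on the past, and put $Z=\mathcal C(v)+\beta/N+n^{-20}$.

Each cascade starts at $s_0$, so the $K$ errors $\theta_i-V$ are independent copies of one random table $e$. By Lemma 3,
$$D(u,u'):=\mathbb E\big(\gamma e(u')-e(u)\big)^2\le200LZ .$$
For a fixed pair $(u,u')$, each copy satisfies $(\gamma e(u')-e(u))^2\le4D(u,u')$ with probability at least $3/4$. By Hoeffding's inequality, a majority of the copies do so for every pair, except with probability $d^2\exp(-K/8)\le n^{-10}$. On this event, every possible transition satisfies
$$\big(\operatorname{median}_i\delta_k(\theta_i)-\delta_k(V)\big)^2\le4D(s_k,s_{k+1}).$$

Let $X_k=(\operatorname{median}_i\delta_k(\theta_i))^2$, and define $p$ and $\hat p$ as in Lemma 7. Then $X_k\le2b^2+1600LZ$, and
$$\sigma^2\le2p+8\,\mathbb E\Gamma(e),\qquad p\le2\sigma^2+8\,\mathbb E\Gamma(e).$$
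The new table is $v^+=v/2+4\hat p$. Apply Lemma 7 to the additional sweep, and Lemma 3 to $\mathbb E\Gamma(e)$. Except with probability $n^{-10}$, and with $\beta^+=C\ell(Z+b^2/N)$, we obtain
$$\sigma^2\preceq_{\beta^+}4\hat p+\frac{96L}Nv\le v^+,\qquad v^+\preceq_{\beta^+}\Big(\frac12+\frac{768L}N\Big)v+16\sigma^2 .$$

The first relation maintains the hypothesis. By Lemma 2, the second shows that $Z^+=\mathcal C(v^+)+\beta^+/N+n^{-20}$ satisfies
$$Z^+\le\Big(\frac12+\frac{C\ell}N\Big)Z+16\,\mathcal C(\sigma^2)+\frac{C\ell b^2}{N^2}+n^{-20}.$$
The coefficient of $Z$ is at most $3/4$. Initially $Z\le4H^3/N+n^{-20}\le n^3$, and $(3/4)^{20\ell}\le n^{-8}$. Iterating proves the bound, with total failure probability at most $40\ell n^{-10}\le n^{-9}$. ∎

### 7.5 Proof of Lemma 5

Fix $u$, and let $T=\min\{t\ge1:s_t=u\}$. We have $T^q\le q\sum_{i<T}(T-i)^{q-1}$. The Markov property and induction give Kac's moment bound
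$$\mathbb E_xT^q\le q!\,t_{\rm hit}^{q-1}\,\mathbb E_xT .$$
In particular, $\mathbb E_x\exp(T/(2t_{\rm hit}))\le2$, which controls the first visit.

The subsequent return times are independent, with mean $1/\pi(u)\le t_{\rm hit}$. For $j\le3k\pi(u)$, apply (13) with $\nu=6kt_{\rm hit}$ and $c=t_{\rm hit}$. Except with probability $n^{-12}$, the time of the $j$th visit differs from $j/\pi(u)$ by at most
$$C\big(\sqrt{kt_{\rm hit}\ell}+t_{\rm hit}\ell\big)\le ak/2 .$$
Take $j=\lceil(1-a)k\pi(u)\rceil$ and $j=\lfloor(1+a)k\pi(u)\rfloor+1$. The first of these visits occurs before time $k$, and the second after it. A union bound over $u$ finishes the proof. ∎

### 7.6 Proof of Lemma 6

Put $\varphi=g-e$. By (6), $(v/\tau)\varphi=-Ag$, and so $\varphi/\lambda=\gamma Pg-e$. Therefore
$$\delta_t(\theta)=\eta_t+\frac{\varphi(s_t)}{\lambda(s_t)}-\gamma\varphi(s_{t+1}).$$
After multiplication by $\Lambda_{k,t}$, the last two terms telescope:
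$$\sum_{t=k}^{T-1}\Lambda_{k,t}\delta_t(\theta)=\varphi(s_k)+\sum_{t=k}^{T-1}\Lambda_{k,t}\eta_t-\gamma\Lambda_{k,T-1}\varphi(s_T).$$
Let $\xi$ and $\omega$ be the averages of the second and third terms. For counted $k$, we have $\gamma\Lambda_{k,T-1}\le\gamma^{20H\ell}\le n^{-20}$. Since $\|\varphi\|_\infty\le2\|e\|_\infty$, this bounds $\omega$.

Next, write
$$w\xi=\sum_{t<T}z_t\eta_t,\qquad z_t=\sum_{k\le t,\ k\text{ counted}}\frac{w(s_k)}{M_{s_k}}\Lambda_{k,t}.$$
Both $z_t$ and the event $\{t<T\}$ are known before transition $t$. The variables $\eta_t$ are bounded martingale differences, and $\sum_t|z_t|$ is bounded. Hence
$$\mathbb E\,w\xi=0,\qquad\mathbb E(w\xi)^2=\mathbb E\sum_{t<T}z_t^2\varsigma^2(s_t).\tag{20}$$

Because $\lambda v/\tau=1-\lambda$, every path satisfies
$$\sum_{k\le t}\frac{v(s_k)}\tau\Lambda_{k,t}\le\sum_{k\le t}\big(1-\lambda(s_k)\big)\prod_{i=k+1}^t\lambda(s_i)\le1 .$$
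By Cauchy–Schwarz,
$$z_t^2\le\sum_{k\le t,\ k\text{ counted}}\frac{\tau\,w(s_k)^2}{M_{s_k}^2v(s_k)}\Lambda_{k,t}.$$
Insert this in (20) and extend the sum over $t$ to infinity. Given the history up to a counted visit $k$ to $u$, the expectation of $\sum_{t\ge k}\Lambda_{k,t}\varsigma^2(s_t)$ is $R\varsigma^2(u)$. There are exactly $M_u$ such visits. This proves the second bound in (7).

For the first bound, take $w=\mathbf 1_u^\top$. Summing over counted visits $k,k'$ to $u$,
$$z_t^2\le\frac2{M_u^2}\sum_{k\le k'\le t}\gamma^{k'-k}\Lambda_{k',t}.$$
Condition first at $k'$ and then at $k$. This gives $\mathbb E\xi(u)^2\le2G(u,u)R\varsigma^2(u)/M_u$, and (4) completes the proof. ∎

### 7.7 Proof of Lemma 7

We may assume $D>0$. Put
$$\beta_0=200D\ell/N,\qquad R_0=(p/\beta_0+A)^{-1},\qquad h=R_0(p-\hat p).$$
As in Section 5.1, $0\le R_0\le G$ and $R_0p\le\beta_0$.

By (4), $R_0\hat p(s)$ is a sum of independent variables in $[0,D/N]$. The sum of their second moments is at most
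$$\sum_u\frac{R_0(s,u)^2\,D\,p(u)}{M_u}\le\frac{D\beta_0}N .$$
Apply (13) with $\nu=D\beta_0/N$, $c=D/N$ and $x=10\ell$, and take a union bound over $s$. With probability at least $1-n^{-10}$, we have $\|h\|_\infty\le\beta_0/2$.

On this event, the identity $p-\hat p=ph/\beta_0+Ah$ and the inequality $A\mathbf 1\ge0$ give
$$p\le2\hat p+A(2h+\beta_0\mathbf 1),\qquad\hat p\le\tfrac32p+A\big(\tfrac12\beta_0\mathbf 1-h\big).$$
Both functions to which $A$ is applied lie in $[0,2\beta_0]$. ∎
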